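# Square-Root Bounds on the Price of Delayed Feedback in High Reliability Inter-Delivery Time Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors sharing an unreliable wireless channel must each deliver a packet before an inter-delivery threshold runs out. Guo, Singh, Kumar and Niu studied the risk-sensitive cost of missing these thresholds when the failure probabilities are of order $\epsilon\to0$. Their access point can react to a failure in the very next slot. We ask what is lost if an outcome can be used only $d$ slots later.

Let $k_d$ be the exponent of $\epsilon$ in the optimal cost, and let $H_d$ be the $d$-th harmonic number. For arbitrary thresholds we prove
$$k_1-k_d\le\sqrt{2d(H_d-1)k_1}+O(d^2\log d).$$
Sufficiently many clients with a common threshold attain this bound, up to the error term. For $N$ clients with a common threshold $\tau\ge N$, a single extra slot of delay costs $\sqrt{2\min\{N,\tau-N\}}+O(1)$. For such clients we find the leading constant at heavy and light load for every $d$, and at all loads as $d\to\infty$. For unequal thresholds satisfying a comparability condition, we determine the loss up to a constant factor and additive terms.

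## 1. Introduction

In networked control, one long gap between measurements can matter more than average delay or throughput. Guo, Singh, Kumar and Niu [1] model this by giving each client an inter-delivery threshold and charging an exponential cost for exceeding it. They study the *high reliability regime*, in which all failure probabilities vanish at the same rate $\epsilon$. In their simulations, closed-loop policies designed for this regime are nearly optimal, while an open-loop periodic schedule performs very badly.

The loop in [1] is closed as tightly as possible, since each decision may use the outcome of the preceding slot. In a real radio, decoding and signalling take several slots. How much of the benefit of feedback survives?

We measure this by the exponent $k_d$ of $\epsilon$ in the optimal cost when outcomes become usable after $d$ slots. The model of [1] is $d=1$. One might expect delay to divide the exponent by $d$. If the scheduler waits for feedback, each failure of a packet holds up its client for $d$ slots. If it repeats the packet without waiting, up to $d-1$ slots are wasted after the packet gets through.

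The loss is in fact at most a square root, and in general a square root is unavoidable. Two constants appear:
$$
V_d:=\sum_{c=1}^{d-1}\frac{d-c}{c}=d(H_d-1),\qquad D(q):=\sum_{j=1}^{q}\Big\lfloor \frac qj\Big\rfloor .
$$
The second is Dirichlet's divisor sum. Our results, for $d\ge2$, are as follows.

- **Arbitrary thresholds (Theorem 1).** We have $k_1-k_d\le\sqrt{2V_dk_1}+O(d^2\log d)$.
- **A common threshold $\tau\ge N$ (Theorem 2).** Up to $O(d^2\log d)$, the loss equals $\sqrt{2V_d(\tau-N)}$ if $N\ge V_d(\tau-N)$, and $\sqrt{2D(d-1)N}$ if $\tau\ge dN$. With the same additive error, at every load it equals $(1+o(1))\sqrt{2d\ln d\cdot N(\tau-N)/\tau}$ as $d\to\infty$.
- **Comparable thresholds (Theorem 3).** Under condition (6) below, the loss has order $\sqrt{\min\{N,k_1\}\,d\ln d}$, up to additive terms $O(d^2\log d+\log^3(2N))$.

These are statements about exponents, with $\epsilon\to0$ first. We do not optimize the prefactor of the cost.

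Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 reduces it to counting failures. Section 6 constructs the policies, and Section 7 constructs failure patterns that limit every policy. Section 8 matches the two, and Section 9 concludes.

## 2. Related Work

Guo et al. [1] introduced the regime studied here and found the exponent for two clients with immediate feedback. On a perfect channel, meeting all thresholds is the pinwheel problem of Holte et al. [2], which is NP-hard [3]. Fetik [4] has determined its density threshold for long periods up to polylogarithmic factors, and we use his bound in Section 8.2. Baruah and Bestavros [5] have added open-loop redundancy to pinwheel schedules. The link between pinwheel schedules and $k_1$ (Lemma 2) is elementary and serves only as our baseline.

Kim et al. [6] have studied real-time scheduling with delayed feedback. Zhu et al. [7] and Banerjee and Ulukus [8] have studied information freshness with delayed feedback.

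The closest work on exponents concerns a single stream. Joshi, Kochman and Wornell [9] have shown that, at full throughput, feedback once every $d$ slots divides the in-order decoding exponent by $d$. Sahai [10] has given codes whose delay exponents survive a feedback delay that is small relative to the deadline. Vasudevan et al. [11] have compared retransmission with coding under delayed feedback. Our clients are separate sensors and cannot code across each other's packets. We know of no earlier determination of the square-root term in this setting.

Several ingredients have precedents. Parallel stop-and-wait processes are standard in hybrid ARQ. Sending more copies of a packet after repeated failures is the idea of Weldon's scheme [12]; see also [13]. Our shrinking allowance resembles the decreasing steps in the two-egg dropping puzzle. The adversary that releases clients one at a time resembles the harmonic lower bound in cup games [14].

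## 3. System Model

There are $N$ clients and one access point (AP). In each slot $t=0,1,\dots$ the AP selects one client, which sends a fresh measurement. A transmission of client $n$ fails with probability $b_n\epsilon$, independently of the past, where $b_n>0$.

The age $X_n(t)$ evolves by $X_n(t+1)=0$ if client $n$ delivers a packet in slot $t$, and $X_n(t+1)=X_n(t)+1$ otherwise. Client $n$ has a positive integer threshold $\tau_n$ and is in *violation* at time $t$ if $X_n(t)\ge\tau_n$.

A *delay-$d$ policy* selects the client for slot $t$ using the initial state, a private random seed, and the outcomes of slots up to $t-d$.

## 4. Problem Formulation

Fix $\theta>0$. The cost of a policy $\pi$ is the risk-sensitive average cost of [1],
$$
J(\pi):=\limsup_{T\to\infty}\frac1{\theta T}\ln \mathrm E_\pi\exp\Big(\theta\sum_{t<T}\sum_{n=1}^N\mathbf 1\{X_n(t)\ge\tau_n\}\Big).
$$
Let $J_d^\star(\epsilon)$ be its infimum over delay-$d$ policies, and define
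$$
k_d:=\liminf_{\epsilon\to0}\frac{\ln J_d^\star(\epsilon)}{\ln\epsilon}.
$$
Clearly $0\le k_d\le k_1$. All our bounds also hold for the upper limit, and none depends on $\theta$, the $b_n$, or the initial state. Constants in $O(d\log d)$ and $O(d^2\log d)$ are absolute unless stated otherwise.

Positive integers $a_1,\dots,a_N$ are *schedulable* if some infinite sequence of clients contains $n$ among every $a_n$ consecutive entries, for each $n$. This requires $\sum_n1/a_n\le1$.

Let $m$ be the largest integer for which the numbers $a_n:=\tau_n-m$ are schedulable, and put $A:=\max_na_n$. For a common threshold $\tau$ we have $m=\tau-N$ and $A=N$, and the schedule is round robin.

## 5. Reduction to Counting Failures

A deterministic policy, together with an initial state, is *$f$-tolerant* if no violation ever occurs when at most $f$ transmissions fail in total.

**Lemma 1.** *The following results hold.*

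1. *Suppose there are integers $k,M\ge1$ such that, under $\pi$, every violation at a time $t\ge M$ requires at least $k$ failures in slots $t-M,\dots,t-1$. Then $J(\pi)=O(\epsilon^k)$.*
2. *If no delay-$d$ policy is $f$-tolerant, then $J_d^\star(\epsilon)=\Omega(\epsilon^f)$.*

*Proof.* 1) Dominate the failures by an i.i.d. Bernoulli$(b_{\max}\epsilon)$ sequence. Let $\xi_t$ indicate that this sequence has at least $k$ ones in slots $t-M,\dots,t-1$. The number of violations at time $t\ge M$ is at most $N\xi_t$. The $\xi_t$ in one residue class modulo $M$ are independent, so Hölder's inequality gives
$$
\mathrm E\exp\Big(\theta N\sum_{M\le t<T}\xi_t\Big)\le\big(1+e^{\theta NM}\,\mathrm P(\xi_M=1)\big)^{T/M+1}.
$$
The claim follows because $\mathrm P(\xi_M=1)=O(\epsilon^k)$.

2) After truncating ages at the thresholds, there are finitely many initial states, and finitely many deterministic policies for each horizon. By König's lemma there is a $T_0$ such that every such pair has a violation by time $T_0$ under some pattern of at most $f$ failures.

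Now take any policy and divide time into blocks of $T_0+1$ slots. Condition on the seed and on all outcomes before a block. Within the block the policy is deterministic and has delay $d$. For small $\epsilon$, a violation therefore occurs in the block with probability at least $(b_{\min}\epsilon)^f(1-b_{\max}\epsilon)^{T_0}$. Jensen's inequality completes the proof. ∎

**Lemma 2.** *An $f$-tolerant policy can exist only if $f\le m$. If $m<0$, then $k_d=0$ for all $d$. If $m\ge0$, then $k_1=m+1$.*

*Proof.* In the failure-free run of an $f$-tolerant policy, client $n$ is served in every $\tau_n-f$ consecutive slots. Otherwise $f$ further failures would cause a violation. Hence $f\le m$, and Lemma 1 gives the upper bounds.

For $d=1$ and $m\ge0$, follow a schedule for $(a_n)$ and repeat each entry until it succeeds. Any $\tau_n$ consecutive slots with at most $m$ failures deliver $a_n$ consecutive entries, one of which belongs to client $n$. Lemma 1 gives $k_1\ge m+1$. ∎

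From now on we assume $m\ge0$ and $d\ge2$.

## 6. The Shrinking Allowance Approach

### 6.1 Jobs and Lanes

Fix a schedule for $(a_n)$ and call its entries *jobs*. Sending a job means selecting its client. A job is *delivered* when one of its transmissions succeeds. It is *open* in slot $t$ if it has been sent before and none of its transmissions up to slot $t-d$ succeeded. The AP knows which jobs are open.

In slot $t$, our policies apply the first applicable rule below.

1. **Resend.** If the job sent in slot $t-d$ is open, send it again.
2. **Grant.** If the grant rule of Section 6.2 names an open job, send that job.
3. **Start.** Send the first job that has never been sent.

A *lane* is a residue class of slots modulo $d$. By rule 1, an open job keeps every lane in which it has been sent. It thus holds one lane from its start and one from each grant. At most $d$ jobs are open at once, and each receives at most $d-1$ grants. A resend in slot $t$ implies a failure in slot $t-d$.

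### 6.2 Escalation and Flush Policies

*Frame* $i$ consists of slots $id,\dots,id+d-1$. Let $s_i$ and $r_i$ count its starts and resends. We define three policies, each with a frame weight $w_i$ and two parameters $v$ and $B$.

| Policy | $w_i$ | $v$ | $B$ |
|---|---|---|---|
| (a) Escalation, $\beta(s)=\mathbf 1\{s\ge1\}$ | $r_i\beta(s_i)$ | $V_d$ | $m$ |
| (b) Escalation, $\beta(s)=s/d$ | $r_i\beta(s_i)$ | $dH_{d-1}$ | $mA/(m+A)$ |
| (c) Flush | $s_i\mathbf 1\{r_i\ge1\}$ | $D(d-1)$ | $A$ |

Let $K:=\max_n\tau_n$, and let $W_i$ be the total weight of the $K$ frames preceding frame $i$. Frames with negative index have weight zero. The *allowance* in frame $i$ is
$$
u_i:=\varphi(W_i),\qquad \varphi(x):=\sqrt{d^2v^2+2v(B-x)^+}.
$$
Roughly, $u_i$ is the number of later jobs allowed to overtake an undelivered job. It shrinks as recent grants use up the spare time of the other clients.

**Escalation.** Every job has a credit $z$, initially zero. At the end of frame $i$, each resend in that frame adds $v\beta(s_i)/u_i$ to the credit of its job. The grant rule names the oldest open job that has received fewer than $\lfloor z\rfloor$ grants, if there is one.

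**Flush.** There is a single counter, initially zero, which increases by $w_i/u_i$ at the end of frame $i$. When it reaches one or more, it is reset to zero and a flush begins. The flush lasts until no job is open. During a flush, the grant rule names an open job with the fewest lanes. At other times it names none.

All three are delay-$d$ policies, since $s_i$ and $r_i$ count the AP's own decisions.

**Lemma 3.** *Each of the three policies has the following properties.*

1. *We have $w_i\le d\min\{1,r_i,s_i\}$. Any set of frames containing at most $m$ resends and at most $A$ starts has total weight at most $B$.*
2. *Any run of consecutive frames contains at most $d^2+v\sum_iw_i/u_i$ grants, the sum being over that run.*
3. *Suppose a job is started in frame $i_1$ and is undelivered at the end of frame $i_2$. After discarding at most $2d$ of the frames $i_1,\dots,i_2$, the rest satisfy $\sum_is_i/u_i\le1$.*

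*Proof.* Statement 1 is immediate except for the total weight in (b). There $r_i+s_i\le d$ gives $w_i\le r_is_i/(r_i+s_i)$, with $0/0$ read as zero. The function $rs/(r+s)$ is increasing and superadditive, which gives the bound.

*Escalation.* The total credit earned in frame $i$ is $vw_i/u_i$. A job started during the run receives no more grants than the credit it earns there. Jobs already open receive at most $d(d-1)$ grants together. This proves 2).

For 3), put
$$
v_c:=\max_{1\le s\le d-c}\frac{s}{c\,\beta(s)},\qquad 1\le c\le d-1 .
$$
Then $v_c=(d-c)/c$ in (a) and $v_c=d/c$ in (b). In both cases $\sum_cv_c=v$.

Discard frame $i_1$, the frames in which the job receives a grant, and the frames at whose end its credit first reaches or passes one of $1,\dots,d-1$. These are fewer than $2d$ frames.

Consider a remaining frame with $s_i\ge1$, and let $z$ be the job's credit during it. Grants have priority over starts, so the job holds exactly $c=1+\lfloor z\rfloor$ lanes. It is resent in all of them. Hence $s_i\le d-c$, and the job earns
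$$
\frac{cv\beta(s_i)}{u_i}\ge\frac{v}{v_c}\cdot\frac{s_i}{u_i}.
$$
The remaining frames with a given $c$ begin and end with credit in $[c-1,c)$, so together they earn less than one. Summing over $c$ gives $\sum_is_i/u_i\le\sum_cv_c/v=1$.

*Flush.* Suppose a grant is made while $j$ jobs are open. These jobs hold at most $d-1$ lanes, so the recipient has afterwards received at most $\lfloor(d-1)/j\rfloor$ grants in total.

No job starts during a flush. The $j$-th last job to close therefore receives all its grants while at least $j$ jobs are open; jobs that never close are counted as closing last. Consequently a flush makes at most $D(d-1)=v$ grants. At most $2+\sum_iw_i/u_i$ flushes meet the run, and $2v\le d^2$. This proves 2).

For 3), the job is resent in every frame $i_1<i\le i_2$, so $w_i=s_i$ in these frames. If a flush is triggered at the end of frame $i_1$ or later, there are no further starts through frame $i_2$. Discard frame $i_1$ and the triggering frame, if there is one. The rest contribute less than one to the counter. ∎

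### 6.3 The Guarantee

**Theorem 1.** *For arbitrary thresholds with $m\ge0$, every $d\ge2$, and each of the three pairs $(v,B)$,*
$$
k_1-k_d\le\Delta:=\sqrt{2vB}+2dv+5d^2 .
$$
*The corresponding policy has cost $O(\epsilon^{k_1-\Delta})$.*

*Proof.* Put $M:=K+(K+2)d$. Suppose client $n$ is in violation at a time $t\ge M$, and let $f$ be the number of failures in the last $M$ slots. By Lemmas 1 and 2, it suffices to prove $f\ge m+1-\Delta$. We may assume $f\le m$ and $\tau_n>2d$, since otherwise this is clear.

Let $i_0,\dots,i_2$ be the frames lying wholly within the last $\tau_n$ slots. They contain at least $\tau_n-2d$ slots and no delivery for client $n$. Let $r''$ count their resends, and let $r'$ count the resends in the preceding $K$ frames. Then
$$
r'+r''\le f,\qquad W_{i_0}\le dr'.
$$

Consider the first job of client $n$ not started before frame $i_0$. It remains undelivered through frame $i_2$. Among the frames $i_0,\dots,i_2$, call those before its starting frame *early* and the rest *late*. If it is not started by the end of frame $i_2$, all are early. The early frames contain at most $a_n-1$ starts. By Lemma 3, their total weight $x$ is at most $B$.

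*Late frames.* Here $W_i\ge x$, so $dv\le u_i\le\varphi(x)$. Statements 1 and 3 of Lemma 3 give
$$
\sum_{\text{late}}s_i\le\varphi(x)+2d^2,\qquad v\sum_{\text{late}}\frac{w_i}{u_i}\le dv+2d. \tag{1}
$$
For the second bound, use $w_i\le ds_i$ in retained frames and $w_i\le d$ in discarded ones.

*Early frames.* Define $\Phi(y):=\int_0^yv/\varphi$. Its derivative is nondecreasing and at most $1/d$. Also $\Phi(x)=\varphi(0)-\varphi(x)$, because $x\le B$.

For an early frame $i$, the quantity $W_i$ is at most $W_{i_0}$ plus the weight of the early frames before $i$. Comparing a left Riemann sum with the integral gives
$$
v\sum_{\text{early}}\frac{w_i}{u_i}\le\Phi(W_{i_0}+x)\le\varphi(0)-\varphi(x)+r'. \tag{2}
$$

Every slot is a start, a resend or a grant. By (1), (2) and statement 2 of Lemma 3,
$$
\tau_n-2d\le\big[a_n-1+\varphi(x)+2d^2\big]+r''+\big[d^2+\varphi(0)-\varphi(x)+r'+dv+2d\big].
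$$
The terms $\varphi(x)$ cancel. Since $\tau_n-a_n=m$ and $\varphi(0)\le dv+\sqrt{2vB}$, we obtain $m+1\le f+\Delta$. ∎

The cancellation explains the choice of $\varphi$. Up to bounded terms, the slots granted before a job starts are deducted from the number of jobs that may overtake it afterwards.

## 7. Failure Patterns That Limit Every Policy

Let $f$ now be the largest integer for which an $f$-tolerant delay-$d$ policy exists, and fix such a policy. The schedule itself is $0$-tolerant, so $0\le f\le m$. By Lemmas 1 and 2,
$$
k_1-k_d\ge L:=m-f. \tag{3}
$$

Run the policy without failures up to a chosen time, at which an *attack* begins. Using the ages at that time, define
$$
y_n:=\tau_n-f-X_n,\qquad Q(x):=|\{n:y_n\le x\}|.
$$
A client is *waiting* until its first delivery during the attack. A success is *wasted* if its client is no longer waiting. Let $S$ count all successes since the attack began. Then
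$$
\text{while at most $f$ failures have occurred, every waiting client has } y_n>S. \tag{4}
$$
Indeed, spending all remaining failures immediately raises that client's age to $X_n+S+f$, which must be less than $\tau_n$.

Divide the attack into frames of $d$ slots. The clients selected in a frame are determined by the outcomes of earlier frames. An adversary may therefore inspect a frame before choosing its failures.

### 7.1 Forcing Wasted Slots

**Lemma 4.** *Let $1\le q\le d-1$, $D:=D(q)$ and $x_0:=0$. Suppose the integers $x_1,\dots,x_h$ satisfy, for $1\le l\le h$,*
$$
0\le x_l\le\frac{d-q}{q}f-d,\qquad Q(x_l)\ge x_{l-1}-(l-1)D+2d .
$$
*Then $Q(x_h)<x_h+d-hD$.*

*Proof.* We construct phases so that phase $l$ ends with $S<x_l+d$ and at least $lD$ wasted successes in total. This holds for $l=0$.

At the beginning of phase $l$, fewer than $x_{l-1}+d-(l-1)D$ clients have been served successfully. We can therefore mark $q$ waiting clients with $y_n\le x_l$.

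In each frame, proceed as follows. While the marked clients occupy more than $q$ of its slots, unmark one that occupies the most. Then fail exactly the transmissions of the clients still marked. The phase ends with the frame in which the last mark is removed.

Every frame has at most $q$ failures and at least $d-q$ successes. Thus at most $f$ failures have occurred at any frame boundary with $S\le\max_lx_l+d$. By induction and (4), each frame of phase $l$ begins with $S<x_l$ and ends with $S<x_l+d$. Since $S$ increases in every frame, the phase ends.

A client unmarked while $j$ clients are marked occupies at least $\lceil(q+1)/j\rceil=1+\lfloor q/j\rfloor$ slots of that frame. All of them succeed, so at least $\lfloor q/j\rfloor$ are wasted. The phase therefore wastes at least $D$ successes.

After phase $h$, let transmissions succeed until $S\ge x_h$. We still have $S<x_h+d$. By (4), none of the $Q(x_h)$ clients with $y_n\le x_h$ is waiting, so $Q(x_h)\le S-hD$. ∎

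### 7.2 Attacks on a Common Threshold

Suppose $\tau_n=\tau$ for all $n$, and begin the attack after $N$ slots. For $1\le j\le N$, at most $N-j$ clients have age less than $N-j$. Hence, for every integer $x$,
$$
Q(x)\ge\min\{N,x-L\}. \tag{5}
$$

**Lemma 5.** *Let $\bar d:=d(1+\ln d)$. For a common threshold, the following results hold.*

1. *For $1\le q\le d-1$, we have $L\ge\sqrt{2D(q)\min\{N,(d-q)m/q\}}-4\bar d$.*
2. *We have $L\ge\sqrt{2\min\{N,V_dm\}}-4\bar d$.*

*Proof.* 1) Write $D:=D(q)$ and $\gamma:=(d-q)/q$. Take $h:=\lceil(L+d)/D\rceil$, $x_0:=0$ and
$$
x_l:=x_{l-1}+\big(L-(l-1)D\big)^++2d .
$$
If $x_h\le\min\{N,\gamma f-d\}$, then (5) verifies the hypotheses of Lemma 4. This would give the contradiction
$$
x_h-L\le Q(x_h)<x_h+d-hD\le x_h-L.
$$
Therefore
$$
\min\{N,\gamma f-d\}<x_h\le\frac{L^2}{2D}+L+2dh\le\frac{(L+D+2d)^2}{2D}.
$$
Substitute $f=m-L$. Since $d$, $D$ and $\gamma D$ are all at most $\bar d$, we get $2D\min\{N,\gamma m\}\le(L+4\bar d)^2$.

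2) Write $V:=V_d$. Suppose the claim is false. Then $(L+4\bar d)^2<2\min\{N,Vm\}$, which implies
$$
\frac{(L+d)^2}{2V}+d\le f,\qquad \frac{(L+d+2)^2}{2}<N .
$$
We use these two inequalities at the end to check that the attack stays within its resources.

The attack proceeds in phases. Each phase has an integer *reserve* $R$, and at least $L+1-R$ successes have been wasted before it begins. The first reserve is $L+1$.

By (5), at the beginning of a phase some waiting client has $y_n\le S+R$. Mark it. By (4), we have $R\ge1$, and the phase contains fewer than $R$ successes as long as this client waits. Put $\lambda:=R/V$.

Let $e$ count the failures so far in the phase, and let $c$ be the number of slots given to the marked client in the next frame.

- If $c\le1+\lfloor e/\lambda\rfloor$, fail exactly those $c$ slots.
- Otherwise let the whole frame succeed and end the phase. This wastes at least $c-1\ge1$ successes, so the next reserve is $R-(c-1)$. The phase has used $e<(c-1)\lambda$ failures.

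We claim that every frame begins with $e<(d-1)\lambda$. A frame of the first kind that begins this way has $c\le d-1$. It contains $d-c\ge c\,\psi(e)$ successes, where
$$
\psi(e):=\frac{d}{1+\lfloor e/\lambda\rfloor}-1
$$
is nonincreasing. If $e$ reached $(d-1)\lambda$, the phase would contain at least
$$
\int_0^{(d-1)\lambda}\psi=\lambda V=R
$$
successes while its client still waits. This contradicts (4) and proves the claim.

Every frame thus contains a success, so every phase ends. The reserves then form an infinite strictly decreasing sequence of positive integers, which is impossible.

It remains to check, inductively along the attack, that there are at most $f$ failures and that a waiting client always exists. A completed phase that lowers the reserve by $g$ uses at most $gR/V$ failures. The current phase uses at most $(d-1)R/V+d$, including the frame in which the claim could first fail. For $0\le g\le d-1$,
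$$
2gR\le\Big(R+\frac{d-1}2\Big)^2-\Big(R-g+\frac{d-1}2\Big)^2 .
$$
Telescoping bounds the total number of failures by $(L+d)^2/(2V)+d\le f$.

Finally, a phase contains fewer than $R+d$ successes. The total is therefore at most $\sum_{R=1}^{L+1}(R+d)\le(L+d+2)^2/2<N$. ∎

## 8. Asymptotically Optimal Policies

### 8.1 The Common-Threshold Scenario

**Theorem 2.** *Let $N$ clients have a common threshold $\tau\ge N$, so that $k_1=\tau-N+1$, and let $d\ge2$. The following results hold.*

1. *If $N\ge V_d(\tau-N)$, then*
$$
k_1-k_d=\sqrt{2d(H_d-1)(\tau-N)}+O(d^2\log d).
$$
2. *If $\tau\ge dN$, then*
$$
k_1-k_d=\sqrt{2D(d-1)N}+O(d^2\log d).
$$
3. *As $d\to\infty$, uniformly in $\tau\ge N$,*
$$
k_1-k_d=(1+o(1))\sqrt{2d\ln d\cdot\frac{N(\tau-N)}{\tau}}+O(d^2\log d).
$$

*Policies (a), (c) and (b), respectively, attain these values. In particular, for all $\tau\ge N$,*
$$
k_2=\tau-N-\sqrt{2\min\{N,\tau-N\}}+O(1).
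$$

*Proof.* The upper bounds on the loss are Theorem 1 with $m=\tau-N$ and $A=N$. For the lower bounds we use (3). Statement 1 follows from the second part of Lemma 5. Statement 2 follows from its first part with $q=d-1$.

For 3), put $\delta:=1/\ln d$ and $q:=\lceil d((1-2\delta)m/\tau+\delta)\rceil$. For large $d$ we have $d/\ln d\le q\le d-1$, and
$$
q\ge(1-2\delta)\frac{dm}{\tau},\qquad d-q\ge(1-2\delta)\frac{dN}{\tau}.
$$
Since $D(q)\ge q(\ln q-1)$,
$$
D(q)\min\Big\{N,\frac{d-q}{q}m\Big\}\ge(\ln q-1)(1-2\delta)\frac{dNm}{\tau}=(1-o(1))\,d\ln d\,\frac{Nm}{\tau}.
$$
The first part of Lemma 5 now gives 3).

For $d=2$ we have $V_2=D(1)=1$, and statements 1 and 2 together cover every $\tau\ge N$. ∎

The first statement shows that the constant $V_d$ in the general bound of Theorem 1 cannot be improved for any $d$. The second shows that the loss does not disappear when the threshold is made very generous. At a fixed load $\alpha=N/\tau$, the main term in the third is proportional to $\sqrt{\tau\alpha(1-\alpha)}$, which is largest at half load.

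The same formulas hold for an AP that learns outcomes immediately but sends only one control message per frame of $d$ slots. Such an AP can run every delay-$d$ policy. Conversely, the attacks, started at a frame boundary, use only the fact that a frame is fixed before it begins.

### 8.2 Heterogeneous Thresholds

Let $\kappa<\tau_{\min}$ be the unique solution of $\sum_n1/(\tau_n-\kappa)=1$. Call the thresholds *$\Gamma$-comparable* if
$$
\tau_{\max}-\kappa\le\Gamma(\tau_{\min}-\kappa). \tag{6}
$$
Since $\tau_{\min}-\kappa\le N\le\tau_{\max}-\kappa$, all the numbers $\tau_n-\kappa$ then lie in $[N/\Gamma,\Gamma N]$.

We use one external result. By [4, Theorem 1], there is an absolute constant $C_0$ such that integer periods $a_n\ge a$ are schedulable whenever
$$
\sum_n\frac1{a_n}\le1-\frac{C_0\ln^3(2a)}{a}. \tag{7}
$$
The result is stated there for large integers $a$. Enlarging $C_0$ makes it vacuous for the others.

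**Theorem 3.** *Suppose the thresholds are $\Gamma$-comparable, $m\ge0$ and $d\ge2$. Put $\mu:=\min\{N,k_1-1\}$. There are positive constants $c_\Gamma,C_\Gamma$, depending only on $\Gamma$, such that*
$$
c_\Gamma\sqrt{\mu\,d\ln d}-C_\Gamma\big(d\ln d+\ln^3(2N)\big)\le k_1-k_d\le C_\Gamma\big(\sqrt{\mu\,d\ln d}+d^2\ln d\big).
$$

*Proof.* The density condition gives $m\le\kappa$, and round robin gives $m\ge\tau_{\min}-N>\kappa-N$. Hence $A\le2\Gamma N$, and the upper bound follows from Theorem 1 with policy (b).

For the lower bound, put $G:=2C_0\Gamma^2\ln^3(2N)$. We first show that
$$
\kappa-m\le G+1. \tag{8}
$$
This is clear if $G\ge N$. Otherwise the periods $\tau_n-\lfloor\kappa-G\rfloor$ are at least $\lceil N/\Gamma\rceil$, and their reciprocals sum to at most $\Gamma N/(\Gamma N+G)\le1-G/(2\Gamma N)$. They are schedulable by (7), which proves (8).

Next we choose when to attack. Take $f$, $L$ and the policy of Section 7. Put $\ell:=\kappa-f\ge L$ and $\hat\tau_n:=\tau_n-f$. Along a subsequence of horizons, the failure-free run has limiting service frequencies $\rho_n\ge1/\hat\tau_n$, which sum to one.

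Fix an integer $0\le x\le\hat\tau_{\min}$. By (4), $x-Q(x)\ge0$ at every attack time. Moreover, $y_n>x$ means $X_n<\hat\tau_n-x$, which holds for a limiting fraction at most $(\hat\tau_n-x)\rho_n$ of times. The limiting average of $x-Q(x)$ over attack times is therefore at most
$$
x-N+\sum_n(\hat\tau_n-x)\rho_n=\sum_n\hat\tau_n\Big(\rho_n-\frac1{\hat\tau_n}\Big)\le\hat\tau_{\max}\Big(1-\sum_n\frac1{\hat\tau_n}\Big)\le\Gamma\ell .
$$
The last step uses $\hat\tau_{\max}\le\Gamma\hat\tau_{\min}$ and
$$
1-\sum_n\frac1{\hat\tau_n}=\sum_n\frac{\ell}{(\tau_n-\kappa)\hat\tau_n}\le\frac{\ell}{\hat\tau_{\min}}.
$$

Put $g:=\lceil2\Gamma\ell\rceil+1+2d$ and $Y:=\min\{\hat\tau_{\min},f-d\}$. By Markov's inequality, at some attack time at least half of the positive multiples $x$ of $g$ up to $Y$ satisfy $Q(x)\ge x-g+2d$. List these multiples as $x_1<\dots<x_h$, so that $h\ge(Y/g-1)/2$.

They satisfy the hypotheses of Lemma 4 with $q=\lfloor d/2\rfloor$. Writing $D:=D(q)$, that lemma gives $hD<g$, which is also trivially true if $h=0$. Thus $DY<2g^2+Dg$. Since $Y\ge\min\{N/\Gamma,m-L-d\}\ge\mu/\Gamma-g$, we obtain
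$$
g\ge\sqrt{\frac{D\mu}{2\Gamma}}-D .
$$
Finally, $D=\Theta(d\ln d)$, and (8) gives $g\le2\Gamma(L+G+1)+2d+2$. The lower bound follows from (3). ∎

## 9. Conclusions

We have studied how the high reliability exponent of the risk-sensitive inter-delivery cost depends on feedback delay. For arbitrary thresholds, a fixed delay reduces the exponent by at most a square-root term, and the constant in this worst-case bound is exact. The policies need only a pinwheel schedule and counters. They do not need to know the failure probabilities or the risk parameter.

For a common threshold, the loss is determined up to $O(1)$ when $d=2$. For $d\ge3$, its exact leading constant between the heavy and light load ranges of Theorem 2 remains open. So do the loss for each individual instance with non-comparable thresholds and the behaviour of these policies at moderate failure probabilities.

## References

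[1] X. Guo, R. Singh, P. R. Kumar, and Z. Niu. A high reliability asymptotic approach for packet inter-delivery time optimization in cyber-physical systems. *MobiHoc*, 2015. arXiv:1504.03076.

[2] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel. The pinwheel: a real-time scheduling problem. *HICSS*, 1989.

[3] R. Kleinberg and A. Mishra. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974.

[4] F. Fetik. Pinwheel density for large minimum periods and Bamboo Garden Trimming. arXiv:2612.50834.

[5] S. Baruah and A. Bestavros. Pinwheel scheduling for fault-tolerant broadcast disks in real-time database systems. *ICDE*, 1997.

[6] K. S. Kim, C.-P. Li, I. Kadota, and E. Modiano. Optimal scheduling of real-time traffic in wireless networks with delayed feedback. *Allerton*, 2015.

[7] Y. Zhu, Y.-H. Lo, Y. Lin, and Y. Zhang. Age of information for constrained scheduling with imperfect feedback. arXiv:2512.02332.

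[8] S. Banerjee and S. Ulukus. Fundamental tradeoffs in sampling, transmission and information freshness: delayed feedback. arXiv:2611.36546.

[9] G. Joshi, Y. Kochman, and G. Wornell. The effect of block-wise feedback on the throughput-delay trade-off in streaming. arXiv:1403.0259.

[10] A. Sahai. Balancing forward and feedback error correction for erasure channels with unreliable feedback. arXiv:0712.0871.

[11] D. Vasudevan, V. G. Subramanian, and D. J. Leith. On ARQ for packet erasure channels with Bernoulli arrivals. *ISIT*, 2010.

[12] E. J. Weldon. An improved selective-repeat ARQ strategy. *IEEE Transactions on Communications*, 1982.

[13] H. Yao, Y. Kochman, and G. W. Wornell. A multi-burst transmission strategy for streaming over blockage channels with long feedback delay. *IEEE Journal on Selected Areas in Communications*, 2011.

[14] P. Dietz and D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
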